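# The least bias of low rank plus sparse plug-in regression under Gaussian design: A two-fifths law

Claude

*Autonomous unpublished manuscript*

The ALCE-reg estimator of Farnè and Montanari (2023) inverts a low rank plus sparse matrix where least squares inverts the sample covariance matrix. We determine how small the worst-case relative bias of the fitted values can be made in this way, conditionally on the design and after the best rescaling. Suppose that the predictors are Gaussian and that $p/n$ has a finite positive limit other than 1. Allow rank $r=o(p)$ and $s$ off-diagonal nonzeros, where $p\le s=o(p^2)$, and $s\le p^{2-\eta}$ if $p>n$. We prove that the least bias is

$$\frac{2\sqrt{np}}{n+p}-\Theta\left\{\Big(\frac rp\Big)^{2/3}+\Big(\frac{s}{p^2}\log\frac{p^2}{s}\Big)^{2/5}\right\}.$$

The lower bound holds for every positive definite population covariance. The upper bound holds when that covariance uses at most half of each budget and has a well-conditioned sparse part. One off-diagonal entry per row, on average, is then as effective as a correction of rank $p^{2/5}(\log p)^{3/5}$. We also determine how this gain shrinks when the plug-in matrix must be an accurate covariance estimate.

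**KEYWORDS**
condition number, high dimension, lower bound, regression coefficient, sparsity

## 1 | INTRODUCTION

Least squares is unstable when the number of predictors $p$ is close to the sample size $n$, and it is not unique when $p>n$. Consider the model $y=X\beta+\varepsilon$ with $\mathrm E(\varepsilon\mid X)=0$, and put $\hat\Sigma_X=X'X/n$ and $\hat\sigma_{XY}=X'y/n$. One remedy is the plug-in estimator

$$\hat\beta(\Sigma)=\Sigma^{-1}\hat\sigma_{XY},\tag{1}$$

where $\Sigma$ is a regularized substitute for $\hat\Sigma_X$. Ridge regression (Hoerl & Kennard, 1970) has this form, and other substitutes are studied by Witten and Tibshirani (2009) and Cook et al. (2013).

Farnè and Montanari (2023) take $\Sigma=L+S$, with $L$ of low rank and $S$ sparse, fitted by nuclear norm plus $l_1$ norm penalization. They argue that the resulting estimator, ALCE-reg, has negligible bias as $n\to\infty$ for fixed $p$, and that the fitted matrix is optimally conditioned. Their simulations also suggest that a less accurate covariance estimate can give a better regression. In this paper, we ask how much bias any matrix $L+S$ can remove when $p$ and $n$ grow together, and how much covariance accuracy must be given up to remove it.

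The question amounts to finding the best low rank plus sparse preconditioner for a Wishart matrix. It is related to matrix rigidity (Valiant, 1977). For a low rank correction alone, eigenvalue interlacing gives the answer. Wan and Fang (2026) prove rank requirements for a different procedure, preconditioned stochastic gradient descent.

For the sparse part, the closest work we know concerns diagonal matrices. Qu et al. (2022) compute optimal diagonal preconditioners. By duality, a theorem of Montanari and Sen (2016) shows that a traceless diagonal perturbation lowers the top eigenvalue of a Gaussian Wigner matrix by only $o(1)$. For the corresponding spin glass, Hastings (2000) and Aspelmeier and Moore (2004) predict on physical grounds that the optimizer has rank of order $p^{2/5}$. This anticipates the exponent we find when $s=p$. To our knowledge, the order of the gain from a freely chosen sparsity pattern has not been determined before, nor has its dependence on covariance accuracy.

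Section 2 defines the estimators and the criteria. Section 3 states the results, Section 4 constructs the sparse component that attains them, and Section 5 concludes. All proofs are in Section S1.

### 1.1 | Notation

We write $\|M\|$, $\|M\|_F$ and $\mathrm{rk}(M)$ for the spectral norm, Frobenius norm and rank of $M$. The positive semidefinite order is $\preceq$, and eigenvalues are listed in decreasing order. A *frame* is a matrix with orthonormal columns. We put $N=\min(n,p)$.

The constants $c,C>0$ may change between occurrences. They depend only on the numbers $\gamma,\eta,K$ in the assumptions below, as do the constants implicit in $O$, $\Theta$ and $\asymp$. "With high probability" means with probability tending to 1 as $p\to\infty$.

## 2 | THEORETICAL FRAMEWORK

We keep the algebraic form of the estimator and drop every restriction on how it is fitted.

**Definition 1.** The class $\mathcal C(r,s)$ consists of the matrices $\Sigma=L+S$ such that $L\succeq0$, $\mathrm{rk}(L)\le r$, and $S\succ0$ has at most $s$ nonzero off-diagonal entries.

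The support and the magnitudes of the entries are arbitrary. The ALCE and UNALCE estimates of Farnè and Montanari (2023) belong to this class whenever they are algebraically consistent and $r,s$ bound the true rank and sparsity.

**Definition 2.** Let $\Sigma_X$ be the population covariance of the predictors. For a matrix $\Sigma\succ0$, which may depend on $X$, put

$$b(\Sigma)=\min_{a>0}\ \sup_{X\beta\ne0}\frac{\big\|X\{a\,\mathrm E(\hat\beta(\Sigma)\mid X)-\beta\}\big\|}{\|X\beta\|},\qquad \mathrm{Loss}(\Sigma)=\big\|\Sigma_X^{-1/2}\Sigma\Sigma_X^{-1/2}-I\big\|.$$

A lower bound on $b$ also applies to the unscaled estimator, for which $a=1$. Let $\nu_1\ge\dots\ge\nu_N$ be the nonzero eigenvalues of $\Sigma^{-1}\hat\Sigma_X$. The vector in the numerator equals $(aX\Sigma^{-1}X'/n-I)X\beta$, so the supremum is $\max_i|a\nu_i-1|$. Therefore

$$b(\Sigma)=\frac{\kappa(\Sigma)-1}{\kappa(\Sigma)+1},\qquad \kappa(\Sigma)=\frac{\nu_1}{\nu_N}.\tag{2}$$

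Thus the bias is governed by the conditioning of $\Sigma$ relative to $\hat\Sigma_X$.

**Assumption 1.** The rows of $X$ are independent $MVN(0,\Sigma_X)$ with $\Sigma_X\succ0$, and $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. The budgets satisfy $0\le r=o(p)$ and $p\le s=o(p^2)$. If $\gamma>1$, then also $s\le p^{2-\eta}$ for a fixed $\eta>0$.

The upper bounds require in addition an approximate factor model. No condition is placed on the strength or incoherence of the factors.

**Assumption 2.** $\Sigma_X=L^*+S^*$, where $L^*\succeq0$ has rank at most $r/2$. The matrix $S^*\succ0$ has at most $s/2$ off-diagonal nonzeros and condition number at most a constant $K$.

Throughout, we write

$$\pi=\frac s{p^2},\qquad \ell=\log\frac1\pi,\qquad h=\pi\ell,\qquad b_0=\frac{2\sqrt{np}}{n+p}.$$

## 3 | ESTIMATION FRAMEWORK

Plugging in the true covariance gives $b(\Sigma_X)=b_0+O(p^{-3/5})$ with high probability, by (6) below. Our first result identifies the largest possible improvement on this value.

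**Theorem 1.** *Under Assumption 1, with high probability,*

$$\inf_{\Sigma\in\mathcal C(r,s)}b(\Sigma)\ \ge\ b_0-C\big\{(r/p)^{2/3}+h^{2/5}\big\}.$$

*If Assumption 2 also holds, then with high probability*

$$\inf_{\Sigma\in\mathcal C(r,s)}b(\Sigma)\ \le\ b_0-c\big\{(r/p)^{2/3}+h^{2/5}\big\}.$$

The lower bound holds simultaneously over the class. It therefore covers every penalty, threshold pair and unshrinkage rule that produces a matrix in $\mathcal C(r,s)$ from $X$. When thresholds are selected using $y$, it applies to each candidate.

For the ratios $p/n=0.4,\,2,\,2.5,\,5$ simulated by Farnè and Montanari (2023), $b_0$ is approximately $0.90,\,0.94,\,0.90,\,0.75$. The vanishing bias obtained for fixed $p$ thus does not extend, uniformly in $\beta$, to proportional dimensions.

Sparse entries turn out to be far more effective than a parameter count suggests.

**Corollary 1.** *Under Assumptions 1 and 2, the following holds with high probability. Changing only the diagonal and at most $s/2$ off-diagonal entries of $S^*$ yields a smaller bias than that of every $\Sigma\succ0$ with*

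$$\mathrm{rk}(\Sigma-\Sigma_X)\le c\,p\,h^{3/5}.$$

For $s=p$, a change in $O(p)$ entries beats every correction of rank $c\,p^{2/5}(\log p)^{3/5}$. Such a correction has on the order of $p^{7/5}(\log p)^{3/5}$ parameters.

We next require the plug-in matrix to be close to $\Sigma_X$.

**Theorem 2.** *Let $u\ge(r/p+h)^{1/2}$ be deterministic, and put*

$$b^*(u)=\inf\{b(\Sigma):\Sigma\in\mathcal C(r,s),\ \mathrm{Loss}(\Sigma)\le u\},$$

$$\Delta=(r/p)^{2/3}+\min\big\{(hu^2)^{2/7},\,h^{2/5}\big\}.$$

*Under Assumption 1, $b^*(u)\ge b_0-C\Delta$ with high probability. If also Assumption 2 holds and $s\ge p\log p$, then $b^*(u)\le b_0-c\Delta$ with high probability.*

For $r=0$, the gain grows from order $h^{4/7}$ at $u=h^{1/2}$ to order $h^{2/5}$ at $u=h^{1/5}$, and then saturates.

**Corollary 2.** *Suppose that Assumption 1 holds and $r=o(ph^{3/5})$. Every estimator $\hat\Sigma(X)\in\mathcal C(r,s)$ with $\mathrm{Loss}(\hat\Sigma)=o_P(h^{1/5})$ satisfies $b(\hat\Sigma)\ge b_0-o_P(h^{2/5})$.*

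Under Assumption 2, such an estimator obtains a vanishing fraction of the available gain. For example, let $\Sigma_X$ be well conditioned with a bounded number of nonzeros per row, and let $s\asymp p$. Thresholding has loss $O_P\{(\log p/p)^{1/2}\}$ (Bickel & Levina, 2008), whereas a gain of optimal order requires a loss of order at least $(\log p/p)^{1/5}$. This is a worst-case counterpart of the conflict that Farnè and Montanari (2023) observed numerically.

## 4 | AN OPTIMAL SPARSE COMPONENT

### 4.1 | Construction

We threshold a randomized approximation to the projector on the leading eigenvectors of the whitened sample covariance. Two known ideas are involved. One is unbiased sampling of matrix entries (Achlioptas & McSherry, 2007). The other is the decomposition of an entrywise function of a Gram matrix into a linear part and a noise-like remainder (Cheng & Singer, 2013; Fan & Montanari, 2019).

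Rescale the predictors so that $I\preceq S^*\preceq KI$. With $u=\infty$ for Theorem 1, set

$$v=\min\{u^2,h^{2/5}\},\qquad w=(hv)^{2/7},\qquad m=\lceil pw^{3/2}\rceil,\qquad q=\pi^{1/40}.\tag{3}$$

1. Let $U$ contain the top $m$ eigenvectors of $W=\Sigma_X^{-1/2}\hat\Sigma_X\Sigma_X^{-1/2}$, with random signs. Draw an independent $m\times m$ standard Wishart matrix $\Xi$ with $p$ degrees of freedom. Normalize the rows of $U\Xi^{1/2}$ to unit vectors $\xi_1,\dots,\xi_p$, and put $z_{ij}=\sqrt m\,\xi_i'\xi_j$.

2. Choose $t$ with $\mathrm P(|z_{12}|>t)=q$. Define
$$\phi(z)=\frac{\mathrm{sgn}(z)\,1\{|z|>t\}}{\mathrm E\big(|z_{12}|\,1\{|z_{12}|>t\}\big)}.$$
Let $Z$ and $T$ have zero diagonal and off-diagonal entries $Z_{ij}=\sqrt m\,z_{ij}/p$ and $T_{ij}=\sqrt m\,\phi(z_{ij})/p$.

3. Let $F$ be the part of the spectral decomposition of $T-Z$ whose eigenvalues exceed $1/\ell$ in absolute value.

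4. Independently for each $i<j$, retain $T_{ij}$ with probability $\omega$ and $F_{ij}$ with probability $\omega_{ij}$, where
$$\omega=\frac{\pi}{16q},\qquad \omega_{ij}=\min\Big\{1,\ \frac{\pi}{16}\Big(1+\frac{p^2\ell F_{ij}^2}{m}\Big)\Big\}.$$
Divide each retained entry by its retention probability and set the others to zero. Keep the diagonals and complete by symmetry. Call the results $\hat T$ and $\hat F$, and put $D=w(\hat T-\hat F)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $u\ge h^{1/2}$. For a sufficiently small constant $\theta>0$, with high probability the matrix $\Sigma=L^*+(S^*+\theta D)$ belongs to $\mathcal C(r,s)$ and satisfies $b(\Sigma)\le b_0-cw$. If $s\ge p\log p$, it also satisfies $\mathrm{Loss}(\Sigma)\le u$.*

The construction uses $\Sigma_X$. The infimum in Theorem 1 depends on $X$ alone, but we do not give an efficient way to approach it when $\Sigma_X$ is unknown.

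### 4.2 | Origin of the exponents

The following heuristic is not used in the proofs. About $pw^{3/2}$ eigenvalues lie within $w$ of the spectral edge. Moving them inward by $w$ requires a perturbation with squared Frobenius norm $pw^{7/2}$.

A sparse version of this perturbation carries noise with variance $v\asymp w^{7/2}/h$ per row. The noise has norm of order $\sqrt v$, and it pushes the edge outward by an amount of order $v$. Requiring $v\lesssim w$ gives the exponent $2/5$, and requiring $v\lesssim u^2$ gives $2/7$.

## 5 | CONCLUSIONS

Under Assumption 1, no choice of low rank plus sparse matrix brings the worst-case bias of (1) below $b_0-o(1)$. Under Assumption 2 as well, the possible improvement has exact order $(r/p)^{2/3}+h^{2/5}$. When the sparse term dominates, attaining it requires a covariance error of order at least $h^{1/5}$.

These results concern the least favourable $\beta$ for the observed design, and they do not describe the risk at a fixed $\beta$. The sharp constants, the case $p/n\to1$ and non-Gaussian designs remain open here.

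## SUPPORTING INFORMATION

## S1 | PROOFS

We treat Theorem 1 as the case $u=\infty$ and take $p$ large. With the notation (3), we have $\Delta=(r/p)^{2/3}+w\to0$ and

$$p^{-1}\le\pi\le h\le v\le w\le\sqrt v,\qquad p^{-4/7}\le w\le h^{2/5},\tag{4}$$

$$p^{1/7}\le m\le 2ph^{3/5},\qquad w^2m/p\le2hv.\tag{5}$$

A bar denotes whitening: $\bar M=\Sigma_X^{-1/2}M\Sigma_X^{-1/2}$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the nonzero eigenvalues of $W=\Sigma_X^{-1/2}\hat\Sigma_X\Sigma_X^{-1/2}$. Its eigenvectors $o_1,\dots,o_p$ may be taken to form a Haar orthogonal matrix independent of the eigenvalues.

Put $\lambda_\pm=(1\pm\sqrt{p/n})^2$ and $\kappa_0=\lambda_+/\lambda_-$. Then $b_0=(\kappa_0-1)/(\kappa_0+1)$. By (2), it suffices to prove the corresponding bounds on $\kappa(\Sigma)/\kappa_0$.

### S1.1 | Auxiliary results

We use the following published results.

**(R1) Eigenvalue rigidity** (Pillai & Yin, 2014). With high probability, every $\lambda_i$ is within $p^{-2/3+1/100}$ of the corresponding Marčenko–Pastur quantile. The density vanishes like a square root at both edges, so on this event

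$$|\lambda_1-\lambda_+|+|\lambda_N-\lambda_-|\le p^{-3/5},\qquad \lambda_1-\lambda_i\asymp\lambda_{N+1-i}-\lambda_N\asymp(i/p)^{2/3}\tag{6}$$

for $p^{1/8}\le i\le N$. We work on this event throughout. Note that $p^{-3/5}=o(w)$.

**(R2) Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). A list of $k$ real polynomials of degree at most $g$ in $d\le k$ variables realizes at most $(8egk/d)^d$ sign vectors in $\{-1,0,1\}^k$.

**(R3) Independent entries** (Bandeira & van Handel, 2016). Let a symmetric $p\times p$ matrix have independent centred entries on and above the diagonal, bounded in absolute value by $R$. If the variances in each row sum to at most $\sigma^2$, its norm is at most $C(\sigma+R\sqrt{\log p})$ with probability at least $1-C/p$.

**(R4) Independent summands** (Brailovskaya & van Handel, 2024). Let $Y$ be a sum of independent centred symmetric $p\times p$ matrices, each of norm at most $R$. Put $\sigma^2=\|\mathrm EY^2\|$ and $\tau^2=\sup_{\|M\|_F\le1}\mathrm E(\mathrm{tr}\,MY)^2$. With probability at least $1-C/p$,

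$$\|Y\|\le2\sigma+C\big(\tau^{1/2}\sigma^{1/2}+\tau+R^{1/3}\sigma^{2/3}+R\big)\log p.$$

The next lemma collects facts about random frames. The identity behind part (a) is the normalization of the matrix angular central Gaussian law (Chikuse, 1990).

**Lemma 1.** *Let $O$ be a uniform $d\times k$ frame with $k\le d/4$. Let $M\succeq0$ be fixed and let $x>0$.*

*(a) If $M\succ0$, then $\|O'MO\|\ge(\det M)^{1/d}e^{-2x}$ with probability at least $1-e^{-dkx}$.*

*(b) $|k^{-1}\mathrm{tr}\,O'MO-d^{-1}\mathrm{tr}\,M|\le C\|M-I\|\sqrt x$ with probability at least $1-2e^{-dkx}$.*

*(c) $\|O'MO\|\le C\{\mathrm{tr}\,M+(k+\log d)\|M\|\}/d$ with probability at least $1-Cd^{-2}$.*

*Proof.* Write a standard Gaussian $d\times k$ matrix as $G=O(G'G)^{1/2}$, where the two factors are independent. Compute $\mathrm E\exp\{-\mathrm{tr}\,G'(M-I)G/2\}$ in two ways: directly, and conditionally on $O$ by the Wishart Laplace transform. This gives

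$$\mathrm E\det(O'MO)^{-d/2}=(\det M)^{-k/2}.$$

Since $\det(O'MO)\le\|O'MO\|^k$, Markov's inequality proves (a).

The function $O\mapsto k^{-1}\mathrm{tr}\,O'MO$ has mean $d^{-1}\mathrm{tr}\,M$. Its Lipschitz constant on frames, in Frobenius norm, is at most $2\|M-I\|/\sqrt k$. Concentration on $SO(d)$ (Meckes, 2019, Chapter 5) proves (b).

For (c), the standard Gaussian norm bounds give

$$\|M^{1/2}G\|\le\sqrt{\mathrm{tr}\,M}+\|M\|^{1/2}\big(\sqrt k+2\sqrt{\log d}\big),\qquad G'G\succeq (d/16)I,$$

with the stated probability. ∎

### S1.2 | Lower bounds in Theorems 1 and 2

Condition on the range and the eigenvalues of $W$. Fix a $p\times N$ frame $V$ spanning that range, with $V=I$ if $p<n$. The matrix $A=V'WV$ then has Haar eigenvectors in $\mathbb R^N$. For $\Sigma\succ0$ define

$$H_\Sigma=(V'\bar\Sigma^{-1}V)^{-1}.$$

The numbers $\nu_i$ in (2) are the eigenvalues of $H_\Sigma^{-1}A$. Inversion reverses the positive semidefinite order and preserves the rank of a difference. Hence, for $\Sigma=L+S\in\mathcal C(r,s)$,

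$$0\prec H_S\preceq H_\Sigma,\qquad \mathrm{rk}(H_\Sigma-H_S)\le r.\tag{7}$$

We discretize only the sparse part. General covering bounds for algebraic sets are given by Zhang and Kileel (2023), but a direct count suffices here.

**Lemma 2.** *The set $\mathcal H=\{H_S:S\in\mathcal C(0,s),\ \|H_S\|\le2\lambda_+\}$ contains a $\pi$-net in spectral norm with at most $e^{Cs\ell}$ elements.*

*Proof.* There are at most $e^{Cs\ell}$ maximal supports, and each leaves at most $2s$ free entries. Fix one support.

If $p<n$, then $H_S=\bar S$ is linear in these entries. The volume bound gives a net of size at most $(1+4\lambda_+/\pi)^{2s}$.

If $p>n$, put $B=V'\mathrm{adj}(\bar S)V\succ0$. Then $H_S=\det(\bar S)\,\mathrm{adj}(B)/\det B$. Consider the polynomials

$$\det(\bar S)\,\mathrm{adj}(B)_{ij}-a\det B,$$

where $a$ ranges over a grid of mesh $p^{-2}$ covering $[-2\lambda_+,2\lambda_+]$. There are $\Theta(p^4)$ of them, each of degree at most $p^2$. Their signs determine every entry of $H_S\in\mathcal H$ to within $p^{-2}$, and so determine $H_S$ to within $1/p\le\pi$ in norm. By (R2), there are at most $e^{Cs\log p}$ sign vectors. Finally, $\ell\ge\eta\log p$ by Assumption 1. ∎

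Set $k=2\lceil p\Delta^{3/2}\rceil$, so that $k\ge2r$ and $p^{1/7}\le k=o(p)$. Let $U_+$ and $U_-$ contain the top and bottom $2k$ eigenvectors of $A$. By (6),

$$\lambda_{2k}/\lambda_{N-2k+1}\ge\kappa_0(1-C\Delta).\tag{8}$$

Let $\mathcal Q$ be a $\Delta$-net of the $2k\times k$ frames in spectral norm, with $|\mathcal Q|\le(3/\Delta)^{2k^2}$. For each fixed $Q\in\mathcal Q$, both $U_+Q$ and $U_-Q$ are uniform frames.

For a number $f>0$ chosen below, form $\mathcal M$ from the net of Lemma 2 by raising to $f$ all eigenvalues smaller than $f$. Put

$$x=\frac{\log(p\,|\mathcal M|\,|\mathcal Q|)}{Nk}\le C\big\{h\Delta^{-3/2}+\Delta^{3/2}\log(1/\Delta)\big\}.\tag{9}$$

We claim that if $\Sigma\in\mathcal C(r,s)$ and $(f+\pi)I\preceq H_\Sigma\preceq2\lambda_+I$, then there are $M\in\mathcal M$ and $H_1\succeq fI$ with

$$\|H_1-H_\Sigma\|\le\pi,\qquad \mathrm{rk}(H_1-M)\le k,\qquad \|M\|\le\|H_\Sigma\|+\pi.\tag{10}$$

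Indeed, $H_S\in\mathcal H$ by (7). Choose a net point $H_0$ within $\pi$ of $H_S$, and set $H_1=H_\Sigma+H_0-H_S$. Then $H_1\succeq fI$ and $\mathrm{rk}(H_1-H_0)\le r$. Thus $H_0$ has at most $r$ eigenvalues below $f$. Raising them gives $M$, and $\mathrm{rk}(H_1-M)\le2r\le k$. The last bound in (10) follows from $H_0\preceq H_\Sigma+\pi I$.

**Case 1: $u\ge h^{1/5}$.** Here $\Delta\ge h^{2/5}$, so (9) gives $x\le C\Delta$. We discard the loss constraint and take $f=\lambda_-/(4\kappa_0)$.

Apply Lemma 1(a) to $M$ and $M^{-1}$, with a union bound over $\mathcal M\times\mathcal Q$. All matrices in $\mathcal M$ have spectrum in $[f,2\lambda_+]$, so passing from $\mathcal Q$ to arbitrary frames costs a factor $1-C\Delta$. The two determinants cancel in the product. Thus, with probability at least $1-2/p$,

$$\|Q_-'U_-'MU_-Q_-\|\ \|Q_+'U_+'M^{-1}U_+Q_+\|\ge1-C\Delta\tag{11}$$

for all $M\in\mathcal M$ and all $2k\times k$ frames $Q_\pm$.

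Take $\Sigma\in\mathcal C(r,s)$ with $\kappa=\kappa(\Sigma)\le\kappa_0$, since otherwise there is nothing to prove. Rescale $\Sigma$ so that $H_\Sigma\preceq A\preceq\kappa H_\Sigma$. Then $2fI\preceq H_\Sigma\preceq2\lambda_+I$, and (10) applies.

Both $H_1-M$ and $H_1^{-1}-M^{-1}$ have rank at most $k$. We can therefore choose frames $Q_\pm$ with

$$(H_1-M)U_-Q_-=0,\qquad (H_1^{-1}-M^{-1})U_+Q_+=0.$$

We have $H_1\preceq(1+C\pi)A$ and $H_1^{-1}\preceq(1+C\pi)\kappa A^{-1}$. So the left side of (11) is at most $(1+C\pi)\kappa\lambda_{N-2k+1}/\lambda_{2k}$. With (8), this gives $\kappa\ge\kappa_0(1-C\Delta)$.

**Case 2: $u<h^{1/5}$.** Now $hu^2\le\Delta^{7/2}$ and $u^2=v\le\Delta$. Hence (9) gives $u\sqrt x\le C\Delta$. Take $f=1-2u$.

Apply Lemma 1(b) with the same union bound and approximation. With probability at least $1-4/p$,

$$k^{-1}\mathrm{tr}(Q'U_\pm'MU_\pm Q)=N^{-1}\mathrm{tr}\,M+O(\Delta)\tag{12}$$

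for all frames $Q$ and all $M\in\mathcal M$ with $\|M-I\|\le2u$.

If $\Sigma\in\mathcal C(r,s)$ and $\mathrm{Loss}(\Sigma)\le u$, then $(1-u)I\preceq H_\Sigma\preceq(1+u)I$. As $\pi\le u$, (10) applies and gives $\|M-I\|\le2u$. Choose $Q_\pm$ with $(H_1-M)U_\pm Q_\pm=0$, and put

$$a_\pm=k^{-1}\mathrm{tr}(Q_\pm'U_\pm'H_\Sigma U_\pm Q_\pm).$$

By (10) and (12), $a_-/a_+\ge1-C\Delta$. From $\nu_NH_\Sigma\preceq A\preceq\nu_1H_\Sigma$, we get $\nu_1a_+\ge\lambda_{2k}$ and $\nu_Na_-\le\lambda_{N-2k+1}$. Together with (8), these give $\kappa(\Sigma)\ge\kappa_0(1-C\Delta)$. ∎

### S1.3 | Proof of Proposition 1

Write $D=w(T-F)+\Gamma$. Given $(X,\Xi)$, the matrix $\Gamma$ has zero diagonal and independent centred entries above it.

**Lemma 3.** *With high probability, $\|T-F-UU'\|=o(1)$, the matrix $D$ has at most $s/2$ off-diagonal nonzeros, and the conditional law of $\Gamma$ satisfies*

$$\Gamma_{ij}^2\le\frac{Cv}{p\pi},\qquad \mathrm E\Gamma_{ij}^2\le\frac{Cv}{pq},\qquad \max_i\sum_j\mathrm E\Gamma_{ij}^2\le Cv.\tag{13}$$

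*Proof.* **The mean.** The matrix $U\Xi^{1/2}$ is standard Gaussian. So the $\xi_i$ are independent and uniform on the sphere. By (5), with high probability $\|\Xi/p-I\|=o(1)$ and all rows of $U\Xi^{1/2}$ have squared norm $m(1+o(1))$.

It follows that the matrix with entries $(m/p)\xi_i'\xi_j$ is within $o(1)$ of $UU'$ in norm. That matrix is $Z+(m/p)I$. Since $\|T-Z-F\|\le1/\ell$ and $m/p\to0$, the first claim follows.

**The threshold.** The density of $z_{12}$ is proportional to $(1-z^2/m)^{(m-3)/2}$, and it is at least $ce^{-z^2}$ for $z^2\le m/2$. Hence

$$\mathrm P\big(|z_{12}|>\sqrt\ell/10\big)\ge c\,e^{-(1+\sqrt\ell/10)^2}>q.$$

So $t\ge\sqrt\ell/10$, and $|\phi|\le1/(tq)\le10/(q\sqrt\ell)$.

**The size of $F$.** Put $g(z)=\phi(z)-z$. This function is odd, $\mathrm E\,z_{12}g(z_{12})=0$, and $\mathrm E\,g(z_{12})^4\le Cq^{-4}$. Let $\mathcal G$ be the integral operator on the sphere with kernel $g(\sqrt m\,\xi'\zeta)$.

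By the Funk–Hecke formula, $\mathcal G$ is scalar on the spherical harmonics of each degree. It vanishes in even degrees and in degree 1. Every remaining degree has multiplicity at least $cm^3$. Since $\mathrm{tr}\,\mathcal G^2=\mathrm Eg^2$, we obtain

$$\|\mathcal G\|^2\le C\,\mathrm Eg^2/m^3,\qquad \mathrm{tr}\,\mathcal G^4\le Cq^{-4}/m^3.$$

Expand $\mathrm{tr}(T-Z)^4$ and remove the factor $m^2/p^4$. A term with four distinct indices has mean $\mathrm{tr}\,\mathcal G^4$. Each of the other $O(p^3)$ terms has mean at most $\mathrm Eg^4$ by Hölder's inequality. Therefore

$$\mathrm E\|F\|_F^2\le\ell^2\,\mathrm E\,\mathrm{tr}(T-Z)^4\le Cm\ell^2\pi^{-1/10}\Big(\frac mp+\frac1{m^2}\Big).$$

By (4) and (5), the last bracket is at most $C\pi^{2/7}$. The bound is thus $o(m/\ell)$, and $\|F\|_F^2\le m/\ell$ with high probability.

**The sampling.** The number of nonzeros in each row of $T$ is binomial with parameters $p-1$ and $q$. As $pq\ge p^{39/40}$, with high probability all these numbers are at most $2pq$.

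By (5) and the bound on $\phi$, we have $w^2T_{ij}^2\le C\pi v/(pq^2)$. Dividing by $\omega^2$ and by $\omega$ gives the first two bounds of (13) for $w(\hat T-T)$. Summing over the nonzeros of a row gives the third.

Entries of $F$ with $\omega_{ij}=1$ contribute no noise. For the others, (5) gives

$$\frac{w^2F_{ij}^2}{\omega_{ij}}\le\frac{16w^2m}{p^2h}\le\frac{32v}p,\qquad \frac{w^2F_{ij}^2}{\omega_{ij}^2}\le\frac{64w^2m}{p^2\pi^2\ell}\le\frac{128v}{p\pi}.$$

This proves (13). Each of $\hat T$ and $\hat F$ has at most $s/8$ off-diagonal nonzeros in conditional expectation. Chebyshev's inequality completes the proof. ∎

Until $\theta$ is fixed below, the constants $C$ do not depend on it.

**Step 1: Membership and loss.** By (4), $v/(p\pi)\le p^{-2/5}\log p$. Lemma 3 and (R3) give, with high probability,

$$\|D\|\le C\sqrt v+C\sqrt{v\log p/(p\pi)}=o(1).$$

So $S^*+\theta D\succ0$ and $\Sigma\in\mathcal C(r,s)$. If $s\ge p\log p$, then $p\pi\ge\log p$. As $\Sigma_X\succeq I$, we then have $\mathrm{Loss}(\Sigma)\le C\theta\sqrt v\le u$ for small $\theta$.

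**Step 2: A weight adapted to the edges.** The norm of $\Gamma$ can be much larger than the gain $w$. We therefore compare it with a matrix that is small only near the two spectral edges. Put $\mu=\theta w/(80K)$ and $J=\sum_{i\le p}j_io_io_i'$, where

$$j_i=\mu+\frac{\min\{\lambda_1-\lambda_i,\ \lambda_i-\lambda_N\}}{4\lambda_1}\quad(i\le N),\qquad j_i=\frac14\quad(i>N).$$

Then $\mu I\preceq J\preceq I/2$. By (4) and (6),

$$\mathrm{tr}\,J^{-1}\le \frac{Cp^{1/8}}{\mu}+C\sum_{i\le p}(p/i)^{2/3}\le Cp.$$

Let $\Omega=\Sigma_X^{-1/2}J^{-1}\Sigma_X^{-1/2}$. The columns of $\Sigma_X^{-1/2}$ are fixed and have norm at most 1. Lemma 1(c) with $k=1$ and a union bound show that, with high probability,

$$\max_i\Omega_{ii}\le C,\qquad\|\Omega\|\le1/\mu.\tag{14}$$

**Step 3: The noise.** We apply (R4) to $Y=J^{-1/2}\bar\Gamma J^{-1/2}$, conditionally on $(X,\Xi)$. By (13) and (14), the summand indexed by $i<j$ has norm at most

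$$2|\Gamma_{ij}|(\Omega_{ii}\Omega_{jj})^{1/2}\le p^{-1/6}.$$

The matrix $\mathrm E(\Gamma\Omega\Gamma)$ has diagonal entries $\sum_j\Omega_{jj}\mathrm E\Gamma_{ij}^2$ and off-diagonal entries $\Omega_{ij}\mathrm E\Gamma_{ij}^2$. Its absolute row sums are at most $Cv$. Using $v\le w$, we find

$$\sigma^2\le\frac{Cv}\mu\le\frac C\theta,\qquad \tau^2\le2\|\Omega\|^2\max_{i,j}\mathrm E\Gamma_{ij}^2\le\frac{C}{\theta^2pqw}\le p^{-1/3}.$$

So $\theta\|Y\|\le C\sqrt\theta+o(1)$ with high probability. For small $\theta$, this gives

$$-J/3\preceq\theta\bar\Gamma\preceq J/3.\tag{15}$$

**Step 4: The mean.** Write $\Sigma_X^{-1/2}U=UB+G$, where $B=U'\Sigma_X^{-1/2}U$ and $U'G=0$. Both $B$ and $G$ have norm at most 1.

Let $P$ project on the top $\mathrm{rk}(L^*)$ eigenvectors of $\Sigma_X$. By Weyl's inequality, $\Sigma_X^{-1/2}\succeq K^{-1/2}(I-P)$. Lemma 1(c) gives $\|U'PU\|=o(1)$, so $B\succeq I/(2\sqrt K)$ with high probability. Consequently,

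$$\frac{UU'}{8K}-GG'\ \preceq\ \Sigma_X^{-1/2}UU'\Sigma_X^{-1/2}\ \preceq\ 2UU'+2GG'.$$

Given $U$ and the eigenvalues, $G$ is fixed and the remaining eigenvectors are Haar in the orthogonal complement of $U$. Lemma 1(c) in that space gives, with high probability,

$$\|G'J^{-1}G\|\le C\{1+m/(p\mu)\}\le C.$$

As $w\to0$, it follows that $2\theta wGG'\preceq J/3$.

By Lemma 3, the whitened matrix $\theta w(T-F-UU')$ has norm $o(\mu)$. It therefore also lies between $-J/3$ and $J/3$. Combining these bounds with (15) gives

$$I+10\mu\,UU'-J\ \preceq\ \bar\Sigma\ \preceq\ I+2\theta w\,UU'+J.\tag{16}$$

**Step 5: The condition number.** Both outer matrices in (16) are positive definite and diagonal in the basis $(o_i)$. Hence

$$\nu_1\le\max_{i\le N}\frac{\lambda_i}{1-j_i+10\mu1\{i\le m\}},\qquad \nu_N\ge\min_{i\le N}\frac{\lambda_i}{1+j_i+2\theta w1\{i\le m\}}.$$

Put $x_i=1-\lambda_i/\lambda_1$, so that $j_i\le\mu+x_i/4$. For $i>m$, (6) gives $x_i\ge cw$. Fix $\theta$ small enough that $cw\ge20\mu$ and that Steps 1 and 3 apply. Then, for every $i\le N$,

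$$(1-x_i)(1+9\mu)\le1-x_i+9\mu\le1-j_i+10\mu1\{i\le m\}.$$

Thus $\nu_1\le\lambda_1/(1+9\mu)$.

Next put $y_i=\lambda_i/\lambda_N-1$, so that $j_i\le\mu+y_i/4$. For $i\le m$ we have $y_i\ge c$, while $w\to0$. Therefore

$$1+j_i+2\theta w1\{i\le m\}\le(1+\mu)(1+y_i),$$

and $\nu_N\ge\lambda_N/(1+\mu)$. By (6), we conclude that

$$\kappa(\Sigma)\le\frac{\lambda_1}{\lambda_N}\cdot\frac{1+\mu}{1+9\mu}\le\kappa_0(1-cw).\qquad∎$$

### S1.4 | Upper bounds in Theorems 1 and 2

If $(r/p)^{2/3}\le w$, then $\Delta\le2w$ and Proposition 1 applies. Otherwise $r\ge p^{1/7}$. Put $k=\lfloor r/2\rfloor$ and

$$\Sigma=\Sigma_X+\Sigma_X^{1/2}\Big\{\sum_{i\le k}(\lambda_i/\lambda_k-1)\,o_io_i'\Big\}\Sigma_X^{1/2}.$$

This matrix belongs to $\mathcal C(r,s)$. By (6),

$$\kappa(\Sigma)=\lambda_k/\lambda_N\le\kappa_0\{1-c(r/p)^{2/3}\},\qquad \mathrm{Loss}(\Sigma)\le C(r/p)^{2/3}\le(r/p)^{1/2}\le u.$$

Since $\Delta\le2(r/p)^{2/3}$ in this case, both theorems follow. ∎

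### S1.5 | Proofs of the corollaries

For Corollary 1, let $k=\lfloor c_1ph^{3/5}\rfloor$ for a constant $c_1>0$. If $\mathrm{rk}(\Sigma-\Sigma_X)\le k$, then $A^{1/2}H_\Sigma^{-1}A^{1/2}$ differs from $A$ by a matrix of rank at most $k$. Interlacing and (6) give

$$\kappa(\Sigma)\ge\lambda_{k+1}/\lambda_{N-k}\ge\kappa_0\big(1-Cc_1^{2/3}h^{2/5}\big).$$

For small $c_1$, this exceeds the value attained in Proposition 1 with $u=\infty$.

For Corollary 2, the hypothesis on $r$ gives $(r/p+h)^{1/2}=o(h^{1/5})$. Choose a deterministic $u=o(h^{1/5})$ such that $u\ge(r/p+h)^{1/2}$ and $\mathrm P\{\mathrm{Loss}(\hat\Sigma)\le u\}\to1$. Then $\Delta=o(h^{2/5})$, and the lower bound in Theorem 2 gives the result. ∎
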